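# The Fewest Distinct Models in Variable Selection for Nearly Orthogonal High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable selection method is often called stable when repeated samples lead it to only a few distinct models. How few is possible when weak signals are present? We answer this question, to first order in the exponent, for the Gaussian linear model with known noise level, $p$ covariates and at most $s$ nonzero coefficients. A selector must exclude every zero coefficient and include every coefficient of at least $a$ standard errors. It may treat the others as it likes. Let $\Delta=a-\sqrt{2\log p}-\sqrt{2\log s}$. Suppose that $s\to\infty$, $p\ge2s$, $\log\log p=o(\log s)$, $\liminf\Delta>0$, and the column correlations are $o(1/(s\sqrt{\log p}))$, which permits $p\gg n$. Then the smallest worst-case number of such models needed to carry a fixed share of a selector's sampling distribution is
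$$\exp\big[(1+o(1))\max\{sR(\Delta),\ \log s\}\big].$$
Here $R$ is the value of a one-dimensional variational problem, with $R(0)=\log2$ and $R(\Delta)\sim\pi^2/(2\Delta^2)$ as $\Delta\to\infty$. In orthogonal designs, a selector that respects the ranking of the estimates needs $a$ of order at least $s/\log s$ to get down to polynomially many models. The optimal selector needs only order $\sqrt{s/\log s}$. It uses $s$ and $a$, and we do not claim that it is computationally efficient.

## 1 Introduction

Variable selection is known to be unstable: a new sample from the same population often gives a different model (Breiman, 1996). This uncertainty has been measured by selection deviations (Nan and Yang, 2014), confidence sets of models (Ferrari and Yang, 2015) and model confidence bounds (Li et al., 2019). Resampling methods have been designed to reduce it (Meinshausen and Bühlmann, 2010; Adrian et al., 2024).

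Zhu, Qin and Wang (2023) carry this uncertainty into simultaneous confidence intervals for the coefficients. Their sparsified intervals are built by bootstrapping a selector. They advise choosing a selector that yields few distinct models across samples, and they recommend the gap-based SPSP method of Liu and Wang (2018) partly for this reason. Their theory assumes a $\beta$-min condition of order $s\sqrt{\log p/n}$, under which all bootstrap models equal the true model with high probability. They leave the theory for weak signals open. Yet it is under weak signals that consistent selectors differ in stability.

Some limits are known. Selection consistency is not uniform near zero (Leeb and Pötscher, 2005), and sparsity conflicts with algorithmic stability (Xu et al., 2012). A recent preprint (arXiv:2612.31638) derives feature-by-feature lower bounds on instability from error requirements. The closest results come from replicable learning. The biases of $d$ coins can be estimated with a list of $d+1$ possible outputs, and no fewer, using a sample size roughly quadratic in $d$ (Dixon et al., 2023; see also Chase et al., 2023). Hopkins et al. (2024) relate replicability with a shared random seed to the tilings of Kindler et al. (2008). To our knowledge, no earlier work determines the least number of outputs as a function of the signal strength.

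This article determines its exponent. To illustrate, take an orthogonal design with $s=\sqrt p$ and $a=c\sqrt{2\log p}$, where $c>1+1/\sqrt2$. Table 1 compares three classes of selectors.

*Table 1: Logarithm of the worst-case number of models, to first order.*

| Selector | Log number of models |
|---|---|
| Fixed threshold (Lasso, SCAD or MCP with fixed tuning) | at least $s\log2$ |
| Any rule that respects the ranking (data-driven tuning, SPSP) | at least $(s\log 2)/(2a)$, of order $s/\sqrt{\log p}$ |
| Best possible | $\pi^2s/(2\Delta^2)$, of order $s/\log p$ |

We make three contributions. First, we prove a lower bound for all selectors at every fixed probability level. Second, we construct a selector that matches it, from just above the exact recovery boundary to arbitrarily strong signals. Third, we show that the informational obstruction and the topological obstruction combine as a maximum. The usual way of removing a shared random seed would give only their sum, and we introduce a layered construction to avoid this loss.

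Section 2 states the results and compares standard methods. Section 3 describes the optimal selector, and Section 4 concludes. The proofs are in the supplementary material that follows.

## 2 Selection Uncertainty in High-Dimensional Linear Models

Consider $\mathbf y=\mathbf X\boldsymbol\beta^0+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim N(0,\sigma^2I_n)$, $\sigma$ is known, and $\mathbf X$ is a fixed $n\times p$ design with columns of norm $\sqrt n$. Put $\theta=\sqrt n\boldsymbol\beta^0/\sigma$ and rescale, so that
$$y=X\theta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \|X_j\|_2=1 .$$
Write $\Sigma=X^TX$ and $W=X^T\varepsilon$. Let
$$\mu=\max_{i\ne j}|\Sigma_{ij}|,\qquad \Lambda=\max_{1\le|A|\le s}\lambda_{\max}(\Sigma_{AA})\in[1,1+s\mu].$$
The parameter ranges over the set $\Theta_s$ of all vectors with at most $s$ nonzero entries. No $\beta$-min condition is imposed.

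### 2.1 The Number of Distinct Models

Fix $\alpha\in(0,1)$ and let $a>0$. A model $M\subseteq\{1,\dots,p\}$ is *acceptable* for $\theta$ if
$$\{j:|\theta_j|\ge a\}\subseteq M\subseteq \mathcal S_0:=\{j:\theta_j\ne0\}.$$
A *selector* $\hat{\mathcal S}$ is any rule, possibly randomized, that maps $y$ to a model. Let $N(\hat{\mathcal S},\theta)$ be the least number of acceptable models whose probabilities $P_\theta(\hat{\mathcal S}=M)$ sum to at least $1-\alpha$. It is infinite if there is no such collection. Any randomization is included in these probabilities. We study
$$N^*=\inf_{\hat{\mathcal S}}\ \sup_{\theta\in\Theta_s}N(\hat{\mathcal S},\theta).$$

Put $t_0=\sqrt{2\log p}$, $t_1=\sqrt{2\log s}$ and $\Delta=a-t_0-t_1$. Thus $\Delta$ is the margin above the exact recovery boundary (Butucea et al., 2018).

Let $g$ be a standard normal variable and $\mathsf h$ the binary entropy in nats. Let $\mathcal Q_\Delta$ be the set of measurable $q:\mathbb R\to[0,1]$ with $q=0$ on $(-\infty,0]$ and $q=1$ on $(\Delta,\infty)$. Define
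$$I_v(q)=\mathsf h\big(Eq(v+g)\big)-E\,\mathsf h\big(q(v+g)\big),\qquad R(\Delta)=\inf_{q\in\mathcal Q_\Delta}\sup_{v\in\mathbb R}I_v(q).$$
The quantity $I_v(q)$ is the mutual information between $v+g$ and a decision to include made with probability $q(v+g)$. So $R$ is a minimax analogue of the rate function of Wyner and Ziv (1976).

### 2.2 Theoretical Properties

Limits are taken along sequences of problems in which $\alpha$ is fixed.

**Theorem 1.** *Suppose that $s\to\infty$, $p\ge2s$, $\log\log p=o(\log s)$, $s\mu\sqrt{\log p}\to0$ and $\liminf\Delta>0$. Then*
$$\log N^*=(1+o(1))H^*,\qquad H^*=\max\{sR(\Delta),\ \log s\}.$$
*The function $R$ is positive, continuous and nonincreasing, with $R(0)=\log2$ and $\Delta^2R(\Delta)\to\pi^2/2$ as $\Delta\to\infty$.*

**Remark 1.** The design condition holds for all orthogonal designs. It holds with high probability for a normalized matrix of independent Gaussian entries when $s\log p=o(\sqrt n)$. The exponent does not depend on $\alpha$. It is also unchanged if randomized selectors are excluded (Remark 3).

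The following corollaries assume the conditions of Theorem 1.

**Corollary 1.1 (Standard signal strength).** *If $s=p^{\vartheta+o(1)}$ with $\vartheta\in(0,1)$, and $a=c\sqrt{2\log p}$ with fixed $c>1+\sqrt\vartheta$, then*
$$\log N^*\sim\frac{\pi^2}{4(c-1-\sqrt\vartheta)^2}\cdot\frac{s}{\log p}.$$

**Corollary 1.2 (Polynomially many models).** *If $a=c\sqrt{s/\log s}$ with fixed $c>0$, then $N^*=s^{\max\{1,\ \pi^2/(2c^2)\}+o(1)}$.*

Call a selector *reliable* if its output is acceptable with probability tending to one, uniformly over $\Theta_s$. Let $D_B$ be the number of distinct models it produces on $B$ independent samples from $P_\theta$.

**Corollary 1.3 (Repeated samples).** *Fix $\eta\in(0,1)$. If $\log B\le(1-\eta)H^*$, every reliable selector has $\sup_\theta E_\theta D_B/B\to1$. If $\log B\ge(1+\eta)H^*$, some reliable selector has $\sup_\theta E_\theta D_B/B\to0$.*

Theorem 1 combines two bounds, each valid under weaker conditions.

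**Theorem 2 (Lower bound).**

*(a) For every design with unit-norm columns, every $a>0$ and every $s\le p$, we have $N^*\ge(1-\alpha)(s+1)$.*

*(b) If $p\ge2s$, $\Lambda\to1$, $\liminf\Delta>0$ and $sR(\Delta)\to\infty$, then $\log N^*\ge(1-o(1))\,sR(\Delta)$.*

**Theorem 3 (Upper bound).** *If $s\to\infty$, $p\ge2s$, $s\mu\sqrt{\log p}\to0$ and $\liminf\Delta>0$, then*
$$\log N^*\le(1+o(1))\max\{sR(\Delta),\ \log(s\log p)\}.$$

**Remark 2.** Theorem 2(a) adapts the topological arguments of Dixon et al. (2023) and Chase et al. (2023). The main new statements are Theorems 2(b) and 3.

### 2.3 Comparison with Other Methods

Let $\Sigma=I_p$ and $Z=X^Ty$. A selector *respects the ranking* if $j\in\hat{\mathcal S}$ and $|Z_i|>|Z_j|$ imply $i\in\hat{\mathcal S}$. The Lasso, SCAD and MCP do so under any tuning, as does SPSP applied to their paths.

**Proposition 1.** *Let $\Sigma=I_p$, $s\to\infty$ and $p\ge2s$.*

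*(a) A selector $\{j:|Z_j|>t\}$ with nonrandom $t$ has $\sup_\theta N\ge(1-\alpha)2^s$.*

*(b) If $1\le a=o(s/\log s)$, every selector that respects the ranking has*
$$\sup_\theta N\ge(1-\alpha-o(1))\,2^{\lfloor s/\lceil a\rceil\rfloor/2}.$$

*(c) Let $\hat t$ be the smallest $t\ge t_0$ such that no $|Z_j|$ lies in $(t,t+2t_0]$. If $a>(2s+2)t_0$, the gap rule $\{j:|Z_j|>\hat t\}$ eventually has $\sup_\theta N\le s+1$.*

Part (c) and Theorem 2(a) support the preference of Zhu et al. for gap-based selection. When $a$ has the order of their $\beta$-min condition, a gap rule is optimal up to the factor $1-\alpha$, even with weaker signals present. Part (b) shows that this linear dependence on $s$ is necessary, up to logarithms, for any ranking-based rule to produce polynomially many models. Corollary 1.2 shows that it is not necessary in general.

### 2.4 Model Insights

Selection uncertainty can also be measured by the number of covariates separating two nested models that trap $\hat{\mathcal S}$ with probability $1-\alpha$. In the worst case, this width cannot distinguish between selectors.

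Indeed, let $\alpha<1/2$ and $\sup_\theta N(\hat{\mathcal S},\theta)<\infty$, and restrict $\theta$ to $[0,a]^s\times\{0\}^{p-s}$. The continuous function $P_\theta(j\in\hat{\mathcal S})$ is below $1/2$ when $\theta_j=0$ and above $1/2$ when $\theta_j=a$. By the Poincaré–Miranda theorem, all $s$ of these functions equal $1/2$ at some $\theta$. There the width is at least $s$. The pair $(\emptyset,\mathcal S_0)$ always has width at most $s$. So every such selector has worst-case width $s$, while their numbers of distinct models range from linear to exponential in $s$.

## 3 Selection by Layered Codebooks

The selector first converts estimates into inclusion probabilities $\omega\in[0,1]^p$. Let
$$P_\omega(M)=\prod_{j\in M}\omega_j\prod_{j\notin M}(1-\omega_j).$$
Drawing from $P_\omega$ afresh would produce too many models. We instead look the model up in tables prepared in advance.

A *cell* is a pair $c=(M,t)$ with $t\in(0,1]$. It *covers* $\omega$ if $t\le P_\omega(M)$. Let $m$ be counting measure times Lebesgue measure on cells. The cells covering any given $\omega$ have $m$-measure one.

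**Algorithm 1.**

*Input:* $y$ and $X$; a function $\varphi:\mathbb R\to[0,\pi/2]$; integers $J$ and $\kappa$; a number $\gamma\in(0,1)$.

*Preparation:* For each layer $i=1,\dots,J$, draw $K_i=\kappa^{i-1}$ independent *books*. Each is a Poisson process of cells with intensity $\tau_im$, where $\tau_i=\gamma^{-(J+1-i)}$. The books are then fixed as part of the definition of the selector.

1. Compute the Lasso $\hat\theta\in\arg\min_{\theta'}\{\frac12\|y-X\theta'\|_2^2+2t_0\|\theta'\|_1\}$ and its debiased version $Z=\hat\theta+X^T(y-X\hat\theta)$.
2. Set $\omega_j=\sin^2\varphi(|Z_j|-t_0)$.
3. Choose one book uniformly at random from each layer.
4. Find the first layer whose chosen book has a cell covering $\omega$, and return that cell's model. Break ties by a fixed rule. If there is no such layer, return $\{j:\omega_j=1\}$.

The output always has positive probability under $P_\omega$.

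A single book is the correlated sampling scheme of Holenstein (2007); see Li and El Gamal (2018) for its relation to mutual information. The squared sine profile appears in Bickel (1981) and Kindler et al. (2008).

A single book works for a given $\theta$ with high probability, but need not work for all $\theta$ at once. The remedy of Newman (1991) is to choose among about $s\log p$ books, which multiplies the number of models by that factor. In Algorithm 1, a layer with many books is reached only when the earlier layers fail. Lemma 4 shows that this turns the product into a maximum.

## 4 Conclusion

For nearly orthogonal designs, Theorem 1 gives the least possible model selection uncertainty under weak signals, measured by the number of distinct models. At the standard signal strength this number is exponential in $s/\log p$ in the worst case, for every selector. Without a $\beta$-min condition, a uniform theory of bootstrap inference for the model therefore cannot rest on the replicates agreeing. In orthogonal designs, the selectors in common use are also far from the limit.

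We have not treated strongly correlated designs or adaptation to unknown $s$ and $\sigma$. Our construction proves existence, and we make no claim about its performance at moderate sample sizes.

## Supplementary Material: Technical Proofs

Write $\operatorname{Ent}f=Ef\log f-Ef\log Ef$. We use the following published results.

- **Gaussian inequalities.** For Lipschitz $f$, $\operatorname{Ent}f(g)^2\le2Ef'(g)^2$ (Gross, 1975). For a Gaussian vector with covariance $\Gamma$ and locally Lipschitz $f$, $\operatorname{Var}f\le\lambda_{\max}(\Gamma)E\|\nabla f\|^2$.
- **Minimax theorem** (Fan, 1953). Minimum and supremum commute for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second.
- **Lebesgue's covering theorem** (Hurewicz and Wallman, 1941, Chapter IV). If finitely many closed sets cover an $s$-dimensional cube and none meets two opposite faces, then some point lies in $s+1$ of them.
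- **Poisson concentration** (Wu, 2000, Proposition 3.1). Let $F$ be a bounded function of a Poisson process, and let $D_xF$ be its change when the point $x$ is added. Suppose that $|D_xF|\le\beta$, and that the integral of $(D_xF)^2$ against the intensity is at most $V$. Then for $r>0$,
$$P(F>EF+r)\le\exp\Big\{-\frac r{2\beta}\log\Big(1+\frac{\beta r}V\Big)\Big\}.$$

### S.1 The one-dimensional problem

For a decision $d\in\{0,1\}$, write $q_1=q$ and $q_0=1-q$. Then $I_v(q)=\sum_d\operatorname{Ent}q_d(v+g)$. Since $\mathsf h$ is concave and $|\mathsf h(x)-\mathsf h(x')|\le\mathsf h(|x-x'|)$,
$$\sup_v|I_v(q)-I_v(\tilde q)|\le2\mathsf h(\delta)\quad\text{whenever }\|q-\tilde q\|_{L^1(\mathbb R)}\le\delta\le\tfrac12. \tag{1}$$

Given a prior $\Pi$ on $\mathbb R$, call $(\ell_0,\ell_1)$ a *test pair* if $E\exp\ell_d(u,u+g)\le1$ for both $d$ and every $u$ in the support of $\Pi$. With $u\sim\Pi$ and $z=u+g$, put $\bar\ell_d(z)=E[\ell_d(u,z)\mid z]$.

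**Lemma 1.** *Fix $\eta\in(0,1/4)$.*

*(a) Fix $\Delta\in(0,\infty)$. Call $(d,z)$ forbidden if $d=1$ and $z\le0$, or if $d=0$ and $z>\Delta$. There are a finitely supported $\Pi$, a bounded test pair and a bounded function $f$ such that $Ef(z)\ge R(\Delta)-3\eta$, and $\bar\ell_d(z)\ge f(z)$ unless $(d,z)$ is forbidden.*

*(b) Let $\Pi$ be uniform on $[0,D]$ with $D\ge1$, and let $\rho(\cdot\mid z)$ be the posterior density. Put $k=(1-\eta)\pi/D$ and $\bar\psi=k\tan((1-\eta)\pi/2)$. There is a test pair with $E\ell_d^2\le C_\eta/D^2$ and*
$$\bar\ell_1(z)=\frac{k^2}2-\bar\psi\,\rho(0\mid z),\qquad \bar\ell_0(z)=\frac{k^2}2-\bar\psi\,\rho(D\mid z).$$

*Proof.* (a) The set $\mathcal Q_\Delta$ is convex and weakly compact in $L^2[0,\Delta]$. Mutual information is convex in the channel, so $I_v$ is convex. By (1) it is norm continuous, and hence weakly lower semicontinuous. The minimax theorem gives a prior $\Pi$ on finitely many points $u_i$ such that
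$$\int I_u(q)\,d\Pi(u)\ge R(\Delta)-\eta\quad\text{for all }q\in\mathcal Q_\Delta.$$

Let $\Pi_i(z)$ be the posterior weights. For numbers $r_{1i}\in(0,1)$, put $r_{0i}=1-r_{1i}$ and
$$G_d(z)=\mathbf 1\{(d,z)\text{ not forbidden}\}\prod_ir_{di}^{\Pi_i(z)},\qquad G=G_0+G_1.$$
The arithmetic–geometric mean inequality gives $G\le1$. Hence
$$-E\log G(z)\ge-\sum_i\Big(\log r_{0i}\;E[\Pi_i(z);z\le0]+\log r_{1i}\;E[\Pi_i(z);z>\Delta]\Big).$$
The right side diverges when any $r_{1i}$ approaches $0$ or $1$. So $-E\log G$ has an interior minimizer, which we now use.

Put $q_d=G_d/G$, so that $q_1\in\mathcal Q_\Delta$. The first-order condition is $E[\Pi_i(z)(q_1/r_{1i}-q_0/r_{0i})]=0$. It says that $r_{di}=Eq_d(u_i+g)$. If $(d,z)$ is not forbidden, then
$$\sum_i\Pi_i(z)\log\frac{q_d(z)}{r_{di}}=-\log G(z).$$
Multiplying by $q_d(z)$, summing over $d$ and averaging gives $-E\log G=\int I_u(q_1)\,d\Pi\ge R(\Delta)-\eta$. Now take
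$$\ell_d(u_i,z)=\log\Big\{(1-\eta)\frac{q_d(z)}{r_{di}}+\eta\Big\},\qquad f=\log(1-\eta)-\log G.$$
These functions are bounded and have the stated properties.

(b) Put $\psi_1(u)=k\tan(k(D-u)/2)$ and $\psi_0(u)=-k\tan(ku/2)$. Both are bounded in absolute value by $\bar\psi$, and both satisfy $-\psi_d'-\psi_d^2/2=k^2/2$. Take
$$\ell_d(u,z)=\psi_d(u)(z-u)-\psi_d(u)^2/2.$$
This is a test pair with the stated second moments. Since $\partial_u\rho(u\mid z)=(z-u)\rho(u\mid z)$, integration by parts gives
$$\bar\ell_d(z)=k^2/2+\big[\psi_d(u)\rho(u\mid z)\big]_{u=0}^{u=D}.$$
Finally, $\psi_1(D)=\psi_0(0)=0$ and $\psi_1(0)=-\psi_0(D)=\bar\psi$. ∎

**Lemma 2.** *The function $R$ has the properties stated in Theorem 1, and $R(\Delta)\le\pi^2/(2\Delta^2)$.*

*Proof.* Monotonicity is clear. Continuity follows from (1), by setting $q=1$ on a short interval at the end of the window. Also $R(0)=\sup_v\mathsf h(P(v+g>0))=\log2$.

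If $q=\sin^2\varphi$, the logarithmic Sobolev inequality applied to $\sin\varphi$ and $\cos\varphi$ gives
$$I_v(q)\le2\|\varphi'\|_\infty^2. \tag{2}$$
Letting $\varphi$ rise linearly from $0$ to $\pi/2$ on $[0,\Delta]$ yields the upper bound.

For the lower bound, let $w=\sqrt\Delta$ and $D=\Delta+2w$. Translate Lemma 1(b) to the interval $[-w,\Delta+w]$. The variational formula for entropy gives $\operatorname{Ent}q_d\ge E[q_d\ell_d]$ for each $u$. Averaging over $u$, every $q\in\mathcal Q_\Delta$ satisfies
$$\sup_vI_v(q)\ge\frac{k^2}2-\frac{\bar\psi}D\big\{Eq_1(-w+g)+Eq_0(\Delta+w+g)\big\}\ge\frac{k^2}2-\frac{2\bar\psi}DP(g>w).$$
As $\Delta\to\infty$, this is $(1-o(1))(1-\eta)^2\pi^2/(2\Delta^2)$. Let $\eta\downarrow0$. Positivity now follows from monotonicity. ∎

### S.2 Proof of Theorem 2

**Part (a).** Suppose that $\sup_\theta N(\hat{\mathcal S},\theta)=N<\infty$. Restrict $\theta$ to the cube $[0,a]^s\times\{0\}^{p-s}$, and take $0<\delta<a/2$. For $M\subseteq\{1,\dots,s\}$, put
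$$\chi_M(\theta)=\prod_{j\in M}\min\Big(1,\frac{\theta_j}\delta\Big)\prod_{j\le s,\,j\notin M}\min\Big(1,\frac{a-\theta_j}\delta\Big),\qquad F_M(\theta)=\chi_M(\theta)P_\theta(\hat{\mathcal S}=M).$$
Each $F_M$ is continuous. Also $\chi_M(\theta)>0$ exactly when $M$ is acceptable, so $\max_MF_M>0$ everywhere.

The closed sets $\{F_M=\max_{M'}F_{M'}\}$ therefore cover the cube, and none meets two opposite faces. At some $\theta$ there are $s+1$ maximizers, which forces $\max_MF_M(\theta)\le1/(s+1)$.

Move each coordinate of $\theta$ that is within $\delta$ of $0$ or $a$ to that endpoint, and call the result $\theta'$. Every $M$ acceptable for $\theta'$ has $\chi_M(\theta)=1$. The total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\|X(\theta-\theta')\|_2\le s\delta$. Hence $1-\alpha\le N/(s+1)+s\delta$. Let $\delta\downarrow0$.

**Part (b).** By passing to subsequences, assume that $\Delta\to\Delta_\infty\in(0,\infty]$. Put $I=sR(\Delta)$, and note that $I\to\infty$ implies $s\to\infty$. Fix $\eta\in(0,1/4)$ and a selector with $\sup_\theta N(\hat{\mathcal S},\theta)=N<\infty$. Let $\mathcal L(\theta)$ list its $N$ most probable acceptable models, or all of them if there are fewer, with ties broken in a fixed order.

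Draw the coordinates of $\theta$ independently as follows.

- With probability $\eta s/p$, set $\theta_j=a$.
- With probability $(1-2\eta)s/p$, call $j$ *weak* and set $\theta_j=c_0+u_j/\sqrt\Lambda$ with $u_j\sim\Pi$.
- Otherwise set $\theta_j=0$.

We choose $c_0$ and $\Pi$ below so that weak values lie in $(0,a)$ almost surely. Let $A$ be the weak set, and let $\mathcal E=\{\theta\in\Theta_s,\ \hat{\mathcal S}\in\mathcal L(\theta)\}$. Then $P(\mathcal E)\ge1-\alpha-o(1)$ and $|A|=(1-2\eta)s+o_P(s)$.

An *error* is the inclusion of a zero coordinate or the omission of a coordinate equal to $a$. Let $\mathcal A_j$ be the event that there is no error outside coordinate $j$. Let $P^{j,v}$ be the law obtained by setting $\theta_j=v$ and drawing the other coordinates from the prior. Put
$$T_j=X_j^T\Big(y-\sum_{i\ne j}X_i\theta_i\Big)=\theta_j+W_j.$$

**Lemma 3.** *For $v\in[0,a]$ and $c\in\mathbb R$,*
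$$\frac1p\sum_jP^{j,v}(\mathcal A_j,\ j\in\hat{\mathcal S},\ T_j\le c)\le\eta^{-1}e^{vc-v^2/2-t_0^2/2},$$
$$\frac1p\sum_jP^{j,a-v}(\mathcal A_j,\ j\notin\hat{\mathcal S},\ a-T_j\le c)\le\eta^{-1}e^{vc-v^2/2-t_1^2/2}.$$

*Proof.* Given the other coordinates, the likelihood ratio of $\theta_j=v$ to $\theta_j=0$ is $e^{vT_j-v^2/2}$. So the $j$th probability in the first sum is at most $e^{vc-v^2/2}P^{j,0}(\mathcal A_j,\ j\in\hat{\mathcal S})$.

The product $P(\theta_j=0)P^{j,0}(\mathcal A_j,\ j\in\hat{\mathcal S})$ is the probability that the false inclusion of $j$ is the only error. These events are disjoint, so the products sum to at most one. Finally, $pP(\theta_j=0)\ge p/2\ge\eta e^{t_0^2/2}$.

For the second bound, compare with $\theta_j=a$. The likelihood ratio is $e^{v(a-T_j)-v^2/2}$, and $pP(\theta_j=a)=\eta e^{t_1^2/2}$. ∎

*Step 1: independent coordinates.* We work on the event $|A|\le s$, which contains $\mathcal E$. Append the auxiliary observations
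$$y'=X'\theta_A+\varepsilon',\qquad X'=(\Lambda I_{|A|}-\Sigma_{AA})^{1/2},$$
where $\varepsilon'$ is independent standard normal noise. The selector does not see them. The stacked columns indexed by $A$ are orthogonal, with squared norm $\Lambda$. For $j\in A$, put
$$z_j=u_j+\frac{W_j+(X'\varepsilon')_j}{\sqrt\Lambda}.$$
Given $\theta$, these are independent $N(u_j,1)$ variables. Given $A$ and $\theta_{A^c}$, they are functions of $(y,y')$, and the likelihood is proportional to $\prod_{j\in A}e^{-(z_j-u_j)^2/2}$. Hence, given $(A,\theta_{A^c},y,y',\hat{\mathcal S})$, the $u_j$ are independent and have their one-dimensional posterior laws.

*Step 2: a bound on the list.* Take a test pair for $\Pi$. Write $M_j=\mathbf 1\{j\in M\}$ and
$$L_M=\sum_{j\in A}\ell_{M_j}(u_j,z_j),\qquad \bar L_M=\sum_{j\in A}\bar\ell_{M_j}(z_j).$$
For each fixed $M$ we have $E[e^{L_M}\mid\theta]\le1$. A union bound over $\mathcal L(\theta)$ gives $P(\mathcal E,\ L_{\hat{\mathcal S}}>\log N+x)\le e^{-x}$.

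By the conditional independence in Step 1,
$$E\big[(L_{\hat{\mathcal S}}-\bar L_{\hat{\mathcal S}})^2;\ |A|\le s\big]\le sE(\ell_0^2+\ell_1^2).$$
This is $O(I)$ for both test pairs used below. Since $I\to\infty$,
$$\log N\ge\bar L_{\hat{\mathcal S}}-o_P(I)\quad\text{on }\mathcal E. \tag{3}$$
The left side is nonrandom and $P(\mathcal E)$ is bounded away from zero. It therefore suffices to bound $\bar L_{\hat{\mathcal S}}$ from below in probability on $\mathcal E$.

*Step 3: the case $\Delta_\infty<\infty$.* Take $c_0=t_0$ and apply Lemma 1(a) at $\Delta_\infty$. Let $F$ be the number of $j\in A$ for which $(\hat{\mathcal S}_j,z_j)$ is forbidden. Then
$$\bar L_{\hat{\mathcal S}}\ge\sum_{j\in A}f(z_j)-CF.$$

We claim that $E[F;\mathcal E]=o(s)$. Fix $\delta>0$. Eventually, a forbidden decision at $j$ implies one of the following:

1. $z_j$ is within $3\delta$ of $0$ or of $\Delta_\infty$.
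2. $|T_j-t_0-z_j|>\delta$.
3. $j\in\hat{\mathcal S}$ and $T_j\le t_0-\delta$.
4. $j\notin\hat{\mathcal S}$ and $a-T_j\le t_1-\delta$.

The expected number of weak indices of the first kind is at most $5\delta s$. For the second kind it is $o(s)$, because $\Lambda\to1$, the $u_j$ are bounded, and $(X'\varepsilon')_j$ has variance $\Lambda-1$. For the last two kinds, use $\mathcal E\subseteq\mathcal A_j$, Lemma 3 and the inequality $vc-v^2/2\le c^2/2$. Their expected numbers on $\mathcal E$ are at most $s\eta^{-1}e^{-t_i\delta+\delta^2/2}=o(s)$, with $i=0$ and $i=1$ respectively. Since $\delta$ is arbitrary, the claim follows.

By (3) and the law of large numbers,
$$\log N\ge s\{(1-2\eta)(R(\Delta_\infty)-3\eta)-o(1)\}.$$

*Step 4: the case $\Delta_\infty=\infty$.* Put $w=\sqrt\Delta$ and $v_i=(t_i-w)_+$ for $i=0,1$. Take $c_0=v_0$ and apply Lemma 1(b) with $D=\sqrt\Lambda(a-v_0-v_1)\sim\Delta$. Weak values are then uniform on $[v_0,a-v_1]$, and
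$$\bar L_{\hat{\mathcal S}}=\frac{k^2|A|}2-\bar\psi\sum_{j\in A\cap\hat{\mathcal S}}\rho(0\mid z_j)-\bar\psi\sum_{j\in A\setminus\hat{\mathcal S}}\rho(D\mid z_j).$$

Condition on $j$ being weak and on the other coordinates of $\theta$. Then $D\rho(0\mid z_j)$ is the likelihood ratio, for $(y,y')$, of $u_j=0$ against $u_j\sim\Pi$. Changing measure, and then using Lemma 3 with $v=v_0$ and $c=v_0+w$, we get
$$
\begin{aligned}
E\Big[\sum_{j\in A\cap\hat{\mathcal S}}\rho(0\mid z_j);\ \mathcal E\Big]
&\le\frac s{Dp}\sum_jP^{j,v_0}(\mathcal A_j,\ j\in\hat{\mathcal S})\\
&\le\frac sD\Big\{P(g>w)+\eta^{-1}e^{-\min(w,t_0)^2/2}\Big\}=o(s/D).
\end{aligned}
$$
The other sum is bounded in the same way, using $u_j=D$ and the second inequality of Lemma 3. Since $\bar\psi=O(1/D)$, inequality (3) gives
$$\log N\ge(1-o(1))(1-2\eta)(1-\eta)^2\frac{\pi^2s}{2\Delta^2}.$$

In both cases, let $\eta\downarrow0$ and apply Lemma 2. ∎

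### S.3 Proof of Theorem 3

**Lemma 4.** *Let $H\to\infty$, and let $\mathcal V$ be a finite family of laws for $\omega$ with $\log|\mathcal V|=O(e^H)$. Suppose that each $\nu\in\mathcal V$ has an associated law $Q_\nu$ on models such that, when $\omega\sim\nu$ and $M\sim P_\omega$,*
$$\max_{\nu\in\mathcal V}P\big(P_\omega(M)>e^HQ_\nu(M)\big)\to0. \tag{4}$$
*Fix $\eta,\epsilon\in(0,1)$. Eventually there is a choice of books with the following property. Under each $\nu\in\mathcal V$, the output of Steps 3 and 4 of Algorithm 1 lies in some list of at most $e^{(1+3\eta)H}$ models with probability at least $1-\epsilon$.*

*Proof.* Put
$$N=e^{(1+2\eta)H},\qquad \kappa=\lceil e^{\eta H}\rceil,\qquad J=\lceil1/\eta\rceil+3,\qquad \gamma=\frac{\epsilon}{J+2}.$$
Then $\bar\tau=\sum_i\tau_i$ is a constant, and $K_{J+1}:=\kappa^J>N$.

Fix $\nu$. Let $\nu(c)$ be the probability that the cell $c$ covers $\omega$, so that $\int\nu(c)\,dm(c)=1$. Define the increasing families
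$$\mathcal C_i=\{c:\nu(c)<K_i/N\},\qquad i=1,\dots,J+1.$$
The last family contains all cells.

*The list.* List the model of every cell that appears in a book of some layer $i$ and does not belong to $\mathcal C_i$. Markov's inequality gives $m(\mathcal C_i^c)\le N/K_i$. So the number of listed cells is Poisson with mean at most $N\bar\tau$. It exceeds $3N\bar\tau$ with probability at most $e^{-N\bar\tau}$.

*The failure events.* An output outside the list implies one of the following events for the chosen books.

- $B_1$: the book of layer 1 has a covering cell in $\mathcal C_1$.
- $B_i$, for $2\le i\le J$: the book of layer $i$ has a covering cell in $\mathcal C_i$, and the book of layer $i-1$ has no covering cell in $\mathcal C_i$.
- $B_{J+1}$: the book of layer $J$ has no covering cell.

Let $F$ be the probability of $\bigcup_iB_i$ given the contents of all the books.

*The mean of $F$.* Let $x_i(\omega)$ be the $m$-measure of the cells in $\mathcal C_i$ that cover $\omega$. Given $\omega$, the event $B_i$ with $2\le i\le J$ has probability at most
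$$\tau_ix_ie^{-\tau_{i-1}x_i}\le\tau_i/\tau_{i-1}=\gamma.$$
Also $P(B_{J+1})=e^{-1/\gamma}\le\gamma$, and $P(B_1)\le\tau_1\int_{\mathcal C_1}\nu(c)\,dm$.

In the last integral, the cells $(M,t)$ with $t\le e^HQ_\nu(M)$ have total measure at most $e^H$, so they contribute at most $e^H/N$. The other cells contribute at most the probability in (4). Hence $EF\le J\gamma+o(1)$, uniformly in $\nu$.

*The concentration of $F$.* Regard all the books together as one Poisson process. Adding a cell $c$ to one book of layer $i$ can affect only $B_i$ and $B_{i+1}$. It does so only if $c\in\mathcal C_{i+1}$, that book is chosen, and $c$ covers $\omega$. So $F$ changes by at most
$$\frac{\nu(c)}{K_i}\mathbf 1\{c\in\mathcal C_{i+1}\}\le\frac\kappa N=:\beta.$$
The squared change integrates to at most $\beta\sum_iK_i\tau_i\int\nu(c)K_i^{-1}\,dm=\beta\bar\tau$. Poisson concentration gives
$$P(F>EF+\gamma)\le\exp\{-c'e^{(1+\eta)H}\}$$
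for a constant $c'>0$.

Since $\log|\mathcal V|=O(e^H)$, a union bound yields books for which, simultaneously for all $\nu$, the list has at most $3N\bar\tau\le e^{(1+3\eta)H}$ members and $F\le(J+2)\gamma=\epsilon$. ∎

We now prove the theorem. A model that is acceptable for one value of $a$ remains so for larger values, and $sR(s)\to0$. We may therefore assume $\Delta\le s$. By passing to subsequences, assume also that $\Delta$ converges in $(0,\infty]$. Write
$$R=R(\Delta),\qquad I=sR,\qquad H_0=\max\{I,\log(s\log p)\}.$$
Fix $\eta\in(0,1/4)$. Constants may depend on $\eta$ and on the limit of $\Delta$, but not on $\theta$.

*Step 1: the profile.* There are constants $\delta>0$ and $C$ such that eventually some $\varphi:\mathbb R\to[0,\pi/2]$ has these properties:

- $\varphi=0$ on $(-\infty,\delta]$ and $\varphi=\pi/2$ on $[\Delta-\delta,\infty)$;
- $\varphi$ is Lipschitz with constant $C\sqrt R$;
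- $q=\sin^2\varphi$ satisfies $\sup_vI_v(q)\le(1+\eta)R$.

If $\Delta$ has a finite limit, approximate a near-minimizer at that limit in $L^1$ and use (1). If $\Delta\to\infty$, take $\varphi$ linear on $[1,\Delta-1]$ and use (2) and Lemma 2.

*Step 2: the estimator.* Let $\mathcal G=\{\|W\|_\infty\le t_0\}$, whose probability tends to one. Eventually $s\mu\le1/5$. We use the primal–dual argument of Wainwright (2009).

Let $\theta+\xi$ be the Lasso solution restricted to $\mathcal S_0$. On $\mathcal G$, its optimality conditions give $\|\xi\|_\infty\le3t_0+s\mu\|\xi\|_\infty$, so $\|\xi\|_\infty\le4t_0$. Each column outside $\mathcal S_0$ has absolute inner product at most $t_0+4s\mu t_0<2t_0$ with the residual. Since $\Sigma_{\mathcal S_0\mathcal S_0}$ is invertible, $\theta+\xi$ is the unique Lasso solution. Thus, on $\mathcal G$,
$$\|Z-\theta-W\|_\infty=\|\xi-\Sigma\xi\|_\infty\le b:=4s\mu t_0\to0. \tag{5}$$

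Eventually $b<\delta$, so on $\mathcal G$ we have $\omega_j=0$ for all $j\notin\mathcal S_0$. With probability tending to one we also have $\max_{j\in\mathcal S_0}|W_j|\le t_1$, and then $\omega_j=1$ whenever $|\theta_j|\ge a$. Hence Algorithm 1 is reliable for every choice of books.

*Step 3: the information bound.* For $j\in\mathcal S_0$, put
$$v_j=|\theta_j|-t_0,\qquad g_j=\operatorname{sgn}(\theta_j)W_j,\qquad z_j=\operatorname{sgn}(\theta_j)Z_j-t_0.$$
On $\mathcal G$ we have $|z_j-v_j-g_j|\le b$ and $\omega_j=q(z_j)$. The second identity holds even if $Z_j$ has the wrong sign, since both sides are then zero.

For $d\in\{0,1\}$, put
$$r_{jd}=(1-2\eta R)\,Eq_d(v_j+g)+\eta R.$$
Let $Q_\theta$ include each $j\in\mathcal S_0$ independently with probability $r_{j1}$, and no other index. Let $k_j(z)$ and $\chi_j(z)$ be the Kullback–Leibler and chi-squared divergences of $(q_0(z),q_1(z))$ from $(r_{j0},r_{j1})$. With $e=1+|z-v_j|$, we claim that
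$$\chi_j(z)\le CRe^4,\qquad |k_j'(z)|\le CRe^2\quad\text{almost everywhere}. \tag{6}$$

To see this, write $x_d=\sqrt{q_d(z)}$ and $\rho_d=\sqrt{r_{jd}}\ge\sqrt{\eta R}$. The function $x_d$ is Lipschitz with constant $C\sqrt R$. Also $\rho_d$ is within $\sqrt{\eta R}$ of the $L^2$ norm of $x_d(v_j+g)$. Hence $|x_d-\rho_d|\le C\sqrt R\,e$ and $x_d/\rho_d\le Ce$. Now (6) follows from
$$\chi_j=\sum_d(x_d-\rho_d)^2(1+x_d/\rho_d)^2,\qquad k_j'=4\sum_dx_d'x_d\log(x_d/\rho_d),$$
together with $|x\log(x/\rho)|\le(1+x/\rho)|x-\rho|$. The first bound in (6) holds everywhere by continuity.

Since $r_{jd}\ge(1-2\eta R)Eq_d(v_j+g)$,
$$Ek_j(v_j+g)\le I_{v_j}(q)-\log(1-2\eta R)\le(1+5\eta)R.$$
By (6) and the Gaussian variance inequality, $\sum_jk_j(v_j+g_j)$ has variance $O(sR^2)$. By (6) again, replacing $v_j+g_j$ by $z_j$ changes this sum by $O_P(bI)$ on $\mathcal G$. Therefore, on $\mathcal G$,
$$\sum_jk_j(z_j)\le(1+5\eta)I+o_P(I),\qquad \sum_j\chi_j(z_j)=O_P(I).$$

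Given $y$, draw $M\sim P_\omega$. On $\mathcal G$, the variable $\log\{P_\omega(M)/Q_\theta(M)\}$ is a sum of conditionally independent terms. Its conditional mean is $\sum_jk_j(z_j)$. Its conditional variance is at most $\sum_j\chi_j(z_j)$, because $x\log^2x\le(x-1)^2$. As $I\le H_0\to\infty$, Chebyshev's inequality gives
$$\sup_{\theta\in\Theta_s}P_\theta\Big(\log\frac{P_\omega(M)}{Q_\theta(M)}>(1+6\eta)H_0\Big)\to0. \tag{7}$$

*Step 4: a finite family of laws.* Let $\theta'$ be $\theta$ with its entries clipped to $[-a-5t_0,\ a+5t_0]$, and generate both responses from the same noise. On $\mathcal G$, let $\xi$ be the Lasso error at $\theta'$. Since $\|\xi\|_\infty\le4t_0$, the vectors $\theta+\xi$ and $\theta'+\xi$ have the same signs. They also give the same residual for their respective responses. So $\theta+\xi$ satisfies the optimality conditions at $\theta$ and is the Lasso solution there.

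The two vectors $Z$ therefore agree at all unclipped coordinates, and by (5) both give $\omega_j=1$ at the clipped ones. Thus clipping does not change $\omega$ on $\mathcal G$.

Now round $\theta'$ toward zero on the grid $s^{-2}\mathbb Z^p$. This changes the law of $y$ by at most $1/s$ in total variation. As $a\le s+2t_0$, the number of resulting grid points is $\exp\{O(s\log p)\}$. Let $\mathcal V$ be the family of laws of $\omega$ at these points. For every $\theta\in\Theta_s$, the law of $\omega$ is within total variation distance $P(\mathcal G^c)+1/s=o(1)$ of a member of $\mathcal V$.

*Step 5: conclusion.* By (7), Lemma 4 applies with $H=(1+6\eta)H_0$ and $\epsilon=\alpha/2$. For each $\theta$, take the list of the associated grid point and delete the models that are not acceptable for $\theta$. By Steps 2 and 4, the remaining models have probability at least $1-\alpha/2-o(1)$, uniformly in $\theta$. Hence eventually
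$$\log N^*\le(1+3\eta)(1+6\eta)H_0.$$
Let $\eta\downarrow0$. ∎

**Remark 3.** The random choice of books can be removed. On $\mathcal G$, clipping does not change the statistic $(\omega,\ y-X\hat\theta)$. Its law at each grid point, restricted to $\mathcal G$, has no atoms. Indeed, the residual determines the component of $\varepsilon$ orthogonal to the columns in $\mathcal S_0$, and $n\ge2s$ because $2s\mu<1$.

Under finitely many atomless finite measures, a randomized rule with finitely many actions can be replaced by a nonrandomized rule with the same action probabilities (Dvoretzky et al., 1951). Apply this separately on each of the finitely many sets where the support of $P_\omega$ is constant, with that support as the action set. Steps 2, 4 and 5 then apply to the resulting rule.

### S.4 Proofs of Theorem 1 and its corollaries

The conditions of Theorem 1 imply $\Lambda\to1$ and $\log(s\log p)\sim\log s$. The upper bound is Theorem 3. For the lower bound, use Theorem 2(b) along the indices where $sR(\Delta)\ge\log s$, and Theorem 2(a) along the others. Lemma 2 gives the properties of $R$.

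Corollary 1.1 follows from $\Delta\sim(c-1-\sqrt\vartheta)\sqrt{2\log p}$. In Corollary 1.2 we have $\log p=s^{o(1)}$, so $\Delta\sim a$ and $sR(\Delta)\sim\pi^2(\log s)/(2c^2)$.

For Corollary 1.3, note that Theorem 1 holds for every fixed $\alpha$. It therefore also holds when $\alpha$ tends to $0$ or to $1$ sufficiently slowly.

First let $\alpha\to1$ and put $N=e^{(1-\eta/2)H^*}$. For a reliable selector, there is a $\theta$ at which every collection of at most $N$ models has probability $o(1)$. In particular, this holds for the models of individual probability at least $1/N$. A replicate outside these models coincides with another replicate with probability at most $B/N\to0$. This proves the first claim.

Next let $\alpha\to0$. An optimal selector is then reliable, and $E_\theta D_B\le N^*+\alpha B=o(B)$ for all $\theta$. ∎

### S.5 Proof of Proposition 1

(a) If $P(|g|>t)\le1/2$, set $s$ coordinates equal to a value $v$ with $P(|v+g|>t)=1/2$. Every model then has probability at most $2^{-s}$. Otherwise take $\theta=0$, where the only acceptable model has probability below $2^{-p}$.

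(b) Let $k=\lfloor s/\lceil a\rceil\rfloor$, so that $k/\log s\to\infty$. For each $l=1,\dots,\lceil a\rceil$, set a group of $k$ coordinates equal to $l$. Set the rest to zero. With probability tending to one, the following hold:

- some zero coordinate has $|Z_j|\ge1$;
- some member of the top group has $|Z_j|\le\lceil a\rceil$;
- in every group $l$, at least a quarter of the members have $|Z_j|>l+\frac12$, and at least a quarter have $|Z_j|\le\max(1,l-\frac12)$.

The last statement follows from Hoeffding's inequality and a union bound, since each of the two events has probability above $0.28$.

If the output is also acceptable, the largest unselected $|Z_j|$ lies in $[1,\lceil a\rceil]$. Let $l$ be the nearest integer to it. Between a quarter and three quarters of group $l$ is then selected.

Now fix a model that contains $i\in[k/4,3k/4]$ members of some group. It can be selected only if these members have the $i$ largest values of $|Z_j|$ in that group. By exchangeability, this has probability $\binom ki^{-1}\le2^{-k/2}$. Hence $1-\alpha\le N2^{-k/2}+o(1)$.

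(c) On $\mathcal G$, at most $s$ of the $|Z_j|$ exceed $t_0$. One of the first $s+1$ consecutive intervals of length $2t_0$ above $t_0$ is therefore empty, so $\hat t\le(2s+1)t_0$. The selected model then equals $\{j:|\theta_j|>\hat t+t_0\}$. This is acceptable, and it is one of at most $s+1$ nested sets. ∎
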